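# Barriers in the loss landscapes of deep BSDE and deep backward schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huré, Pham and Warin support their deep backward schemes with experiments in which the Deep BSDE method stops at a poor local minimum. We ask how far the Deep BSDE loss must rise on the way from such a point to a point of small loss. For every Lipschitz driver, horizon and dimension, under a weak non-degeneracy condition, this barrier is $O(N^{-1/14})$ from any starting point with bounded Lipschitz norm, where $N$ is the number of time steps. The escape path is assembled from runs of the backward scheme itself. Wide networks inherit the bound, and in continuous time all strict sublevel sets are connected. On the equation for which the trap was reported, the driver is not Lipschitz and the barrier tends to infinity: the loss has a valley at an explicit value, about $-0.407$, while the solution is about $1.469$. For the Allen–Cahn equation, the global minimizers converge to a wrong value. For both equations with smooth data, all local minimizers of the backward losses over bounded convex classes containing the solution are consistent.

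**Key words:** Deep BSDE, deep backward dynamic programming, loss landscape, spurious valleys, superlinear drivers.

**MSC Classification:** 60H35, 65C30, 65M12, 90C26.

## 1 Introduction

We study the loss functions that are minimized when neural networks are used to solve the semilinear equation

$$
\partial_tu+\mathcal Lu+f(\cdot,\cdot,u,\sigma^\top D_xu)=0\ \text{ on }[0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g. \tag{1.1}
$$

Here $\mathcal L$ is the generator of the diffusion $d\mathcal X_t=\mu(t,\mathcal X_t)dt+\sigma(t,\mathcal X_t)dW_t$, $\mathcal X_0=x_0$, driven by a $d$-dimensional Brownian motion $W$.

The Deep BSDE method [EHJ17, HJE18] minimizes one global loss over an initial value and $N$ feedback functions. The schemes DBDP1 and DBDP2 of Huré, Pham and Warin [HPW20] minimize $N$ local losses in backward order. A main argument for the latter is experimental. In [HPW20, Section 5.1.1], for a one-dimensional equation with $T=2$, the global method is trapped or explodes with every initialization and network tried.

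This suggests a question about the loss itself. *With networks as expressive as one likes, how high is the barrier between a poor point and the points of small loss?* Several lines of work bear on it.

- Under Lipschitz assumptions, Han and Long [HL20] prove that a small global loss implies a small error and that a small loss is attainable; see also [BS13]. The analyses of the backward schemes in [HPW20, GPW22] assume global minimization. These results do not say whether a small loss can be reached without climbing.
- Failures of the global method are documented numerically in [AAO23, AAO25] for coupled and quadratic problems, and in [CLX26] for the Allen–Cahn equation.
- For wide networks and a loss that is *convex in the network output*, spurious valleys are absent or shallow [FB17, VBB19]. The Deep BSDE loss is in general not convex in the output.
- In stochastic control, poor stationary points can be excluded when the policy class is closed under policy improvement [BR24]. This closure fails here, since the controlled state is $(X,Y)$ and the feedback sees only $X$.

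We show that the answer depends on the growth of the driver. If $f$ is Lipschitz, the barrier vanishes as $N\to\infty$, however large the horizon and the Lipschitz constant are (Theorem 3.1). The idea is to keep the given feedbacks after a date $t_k$, and to use DBDP1 before $t_k$ to steer $Y$ to the value from which those feedbacks do the least harm. Moving $t_k$ from $0$ to $T$ then leads to the solution with almost no increase of the loss.

The test equation of [HPW20] has a superlinear driver, and there the barrier tends to infinity (Theorem 4.1). Clipping that driver leaves the solution unchanged and removes the barrier. We also identify the wrong limit of the global minimizers for the Allen–Cahn equation (Theorem 4.2), and show that the backward losses have neither defect (Theorem 4.3). As in the convergence analysis of [HPW20], losses are exact expectations. We make no claim about the trajectories of stochastic gradient descent.

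Section 2 recalls the loss functions. Section 3 treats Lipschitz drivers, and Section 4 treats the superlinear examples.

## 2 Global and local loss functions

Let $h=T/N$, $t_i=ih$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and let $(X_i)$ be the Euler scheme of $\mathcal X$. We write $\mathbb E_i$ for the conditional expectation given the Brownian $\sigma$-field $\mathcal F_{t_i}$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. Set

$$
F_i(y,z)=y-hf(t_i,X_i,y,z)+z\cdot\Delta W_i .
$$

### 2.1 The Deep BSDE loss

A *control* is a tuple $\alpha=(y,\zeta_0,\dots,\zeta_{N-1})$, with $y\in\mathbb R$ and Borel feedbacks $\zeta_i:\mathbb R^d\to\mathbb R^d$, such that

$$
\|\alpha\|^2:=y^2+h\sum_{i<N}\mathbb E|\zeta_i(X_i)|^2<\infty .
$$

The number $y$ is the estimate of $u(0,x_0)$. The state and the loss are

$$
Y_0^\alpha=y,\qquad Y_{i+1}^\alpha=F_i\big(Y_i^\alpha,\zeta_i(X_i)\big),\qquad J_N(\alpha)=\mathbb E|Y_N^\alpha-g(X_N)|^2 . \tag{2.1}
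$$

### 2.2 The backward losses

Starting from $U_N=g$, the backward schemes choose $(U_i,Z_i)$, for $i=N-1,\dots,0$, by minimizing

$$
L_i(U,Z)=\mathbb E\big|U_{i+1}(X_{i+1})-F_i(U(X_i),Z(X_i))\big|^2 . \tag{2.2}
$$

DBDP1 treats $U$ and $Z$ as separate unknowns, and DBDP2 imposes $Z=\sigma^\top D_xU$.

We shall run DBDP1 from an arbitrary date $k$ and terminal function $\phi$, minimizing over all functions. If $f$ is Lipschitz and $h$ is small, the output is given by $u_k=\phi$ and, for $i<k$,

$$
\begin{aligned}
z_i(x)&=h^{-1}\,\mathbb E[u_{i+1}(X_{i+1})\Delta W_i\mid X_i=x],\\
u_i(x)&=\mathbb E[u_{i+1}(X_{i+1})\mid X_i=x]+hf(t_i,x,u_i(x),z_i(x)).
\end{aligned} \tag{2.3}
$$

For $k=N$ and $\phi=g$, we denote the control $(u_0(x_0),z_0,\dots,z_{N-1})$ by $\alpha^*$.

## 3 Landscape analysis for Lipschitz drivers

### 3.1 The barrier of the Deep BSDE loss

We work under two assumptions.

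**(H1)** The functions $\mu,\sigma,f,g$ are Lipschitz in each of their variables $x,y,z$ and $\frac12$-Hölder in $t$, with constant $K$.

**(H2)** There are a unit vector $e$ and $c_0>0$ such that $|\sigma^\top(t,x)e|\ge c_0$ for all $(t,x)$.

In this section, $C$ and $c$ denote positive constants depending only on $T,d,x_0,K,c_0$ and a bound on the coefficients at the origin. Write $[\phi]=|\phi(0)|+\operatorname{Lip}(\phi)$ and $\omega(x)=1+|x|$.

Besides the usual moment and strong error estimates for the Euler scheme, we use the following theorem of Zhang and Bouchard–Touzi [Zha04, BT04]. Let $k\le N$ and $[\phi]\le1$, and let $(\mathcal Y,\mathcal Z)$ solve the BSDE on $[0,t_k]$ with driver $f$ and terminal value $\phi(\mathcal X_{t_k})$. Under (H1), the functions (2.3) satisfy

$$
\max_{i<k}\sup_{t\in[t_i,t_{i+1}]}\mathbb E|\mathcal Y_t-u_i(X_i)|^2+\sum_{i<k}\int_{t_i}^{t_{i+1}}\mathbb E|\mathcal Z_t-z_i(X_i)|^2dt\le Ch. \tag{3.1}
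$$

For $\Lambda\ge1$, call a control *$\Lambda$-regular* if $|y|\le\Lambda$ and $[\zeta_i]\le\Lambda$ for all $i$. No regularity in time is required.

**Theorem 3.1** *(Vanishing barrier)* Assume (H1)–(H2). There are $C$ and $N_0$ such that, for $N\ge N_0$ and $\Lambda\ge1$, every $\Lambda$-regular control $\alpha$ is joined to $\alpha^*$ by a polygonal path $(\alpha_s)_{s\in[0,1]}$ with

$$
\max_{s\in[0,1]}\sqrt{J_N(\alpha_s)}\le\sqrt{J_N(\alpha)}+C\Lambda N^{-1/14},\qquad J_N(\alpha^*)\le C/N .
$$

Every feedback $\zeta$ on the path satisfies $[\zeta]\le C\Lambda N$. If $\sigma$ is bounded and the initial feedbacks are bounded by $\Lambda$, then also $|\zeta|\le C\Lambda(1+\|\sigma\|_\infty)N^{3/7}$.

**Remark 3.1** Two simpler paths do not work. The first is the segment from $\alpha$ to $\alpha^*$. Take $d=1$, $X=W$, $g=0$ and $f(z)=K\min(|z|,|1-z|)$, so that $\alpha^*=0$. For $\alpha=(0,1,\dots,1)$ we have $J_N(\alpha)=T$, but $J_N(\alpha/2)=(T+K^2T^2)/4$. The second is to solve the BSDEs with terminal values $(1-s)Y_N^\alpha+sg(X_N)$. These values depend on the whole trajectory, so the resulting $Z$ is in general not a feedback of $X$. □

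**Proof of Theorem 3.1.** Fix a $\Lambda$-regular $\alpha=(y,\zeta_0,\dots,\zeta_{N-1})$, take $N$ large, and set

$$
\delta=h^{1/14},\qquad\varepsilon=\Lambda\delta .
$$

*Step 1. Two-sided stability.* For two controls $\alpha',\alpha''$, let $D_i=Y_i^{\alpha'}-Y_i^{\alpha''}$ and $E_i=(\zeta'_i-\zeta''_i)(X_i)$. Then

$$
\mathbb ED_{i+1}^2=\mathbb E(D_i-h\Delta f_i)^2+h\mathbb E|E_i|^2,
$$

where the difference of drivers satisfies $|\Delta f_i|\le K(|D_i|+|E_i|)$. Young's inequality gives

$$
(1-Ch)\mathbb ED_i^2+\tfrac h2\mathbb E|E_i|^2\le\mathbb ED_{i+1}^2\le(1+Ch)\mathbb ED_i^2+Ch\mathbb E|E_i|^2 . \tag{3.2}
$$

Iterating the upper bound, we obtain

$$
\big|\sqrt{J_N(\alpha')}-\sqrt{J_N(\alpha'')}\big|\le C\|\alpha'-\alpha''\|. \tag{3.3}
$$

Iterating the lower bound, we obtain

$$
\|\alpha'-\alpha''\|\le C\|Y_k^{\alpha'}-Y_k^{\alpha''}\|_2\qquad\text{if }\zeta_i'=\zeta_i''\text{ for all }i\ge k. \tag{3.4}
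$$

*Step 2. Steering by the backward scheme.* For $1\le k\le N$ and $\phi$ Lipschitz, use (2.3) to define

$$
\alpha[k,\phi]=\big(u_0(x_0),z_0,\dots,z_{k-1},\zeta_k,\dots,\zeta_{N-1}\big).
$$

With $M=1+[\phi]$, we claim that

$$
\big\|Y_k^{\alpha[k,\phi]}-\phi(X_k)\big\|_2\le CM\sqrt h. \tag{3.5}
$$

Replacing $\phi$ by $\phi/M$ and $f$ by $M^{-1}f(t,x,My,Mz)$ divides $u_i$, $z_i$ and the state up to date $k$ by $M$. It does not increase the constants in (H1). We may therefore assume $[\phi]\le1$.

Write $Y=Y^{\alpha[k,\phi]}$ and subtract the BSDE, in forward form, from (2.1). Itô's isometry, (H1) and (3.1) give, for $j\le k$,

$$
\mathbb E|Y_j-\mathcal Y_{t_j}|^2\le Ch+Ch\sum_{i<j}\mathbb E|Y_i-\mathcal Y_{t_i}|^2 .
$$

Gronwall's lemma and $\|\mathcal X_{t_k}-X_k\|_2\le C\sqrt h$ prove (3.5). Since $\alpha^*=\alpha[N,g]$, we also get $J_N(\alpha^*)\le Ch$.

We next bound the functions $z_i$, for general $\phi$. Let $\Delta u$ be the difference of the values of $u_{i+1}(X_{i+1})$ for $X_i=x$ and $X_i=x'$, with the same noise. By Bessel's inequality,

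$$
|\mathbb E\Delta u|^2+h|z_i(x)-z_i(x')|^2\le\|\Delta u\|_2^2\le(1+Ch)\operatorname{Lip}(u_{i+1})^2|x-x'|^2 .
$$

With (2.3) and Cauchy–Schwarz, this yields

$$
(1-Kh)|u_i(x)-u_i(x')|\le\sqrt{1+K^2h}\,\|\Delta u\|_2+Kh|x-x'|.
$$

Hence $\operatorname{Lip}(u_i)\le CM$ by induction. Moreover, $h|z_i(x)|^2$ is at most the variance of $u_{i+1}(X_{i+1})$ given $X_i=x$. Therefore

$$
\operatorname{Lip}(z_i)\le CMh^{-1/2},\qquad|z_i(x)|\le CM|\sigma(t_i,x)|. \tag{3.6}
$$

*Step 3. The cost of keeping the old feedbacks.* Let $v_k(x,\eta)$ be the value of $\|Y_N-g(X_N)\|_2$ when the system starts from $(X_k,Y_k)=(x,\eta)$ and uses $\zeta_k,\dots,\zeta_{N-1}$. The computation of Step 1 and the $L^2$-Lipschitz dependence of the Euler scheme on its starting point give

$$
|v_k(x,\eta)-v_k(x',\eta')|\le C|\eta-\eta'|+C\Lambda|x-x'|,\qquad v_k(x,0)\le C\Lambda\omega(x). \tag{3.7}
$$

The lower bound in (3.2), with $E_i=0$, gives $v_k(x,\eta)\ge c|\eta|-v_k(x,0)$. Thus the minimum

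$$
\underline v_k(x)=\min_{\eta\in\mathbb R}v_k(x,\eta)
$$

is attained at some $|\eta|\le C\Lambda\omega(x)$, and $\underline v_k$ is $C\Lambda$-Lipschitz.

By the Markov property, $\sqrt{J_N(\alpha')}=\|v_k(X_k,Y_k^{\alpha'})\|_2$ whenever $\alpha'$ uses the feedbacks of $\alpha$ from date $k$ on. Taking $\alpha'=\alpha$ gives the key inequality

$$
\|\underline v_k(X_k)\|_2\le\sqrt{J_N(\alpha)}\qquad\text{for every }k. \tag{3.8}
$$

Set $V_k(\phi)=\|v_k(X_k,\phi(X_k))\|_2$. Apart from $g$, all targets used below satisfy

$$
|\phi|\le C\Lambda\min(\omega,\delta^{-1}),\qquad\operatorname{Lip}(\phi)\le C\Lambda\delta^{-6}. \tag{3.9}
$$

Since $\sqrt h=\delta^7$, estimates (3.5) and (3.7) show that for such targets

$$
\big\|Y_k^{\alpha[k,\phi]}-\phi(X_k)\big\|_2\le C\varepsilon,\qquad\big|\sqrt{J_N(\alpha[k,\phi])}-V_k(\phi)\big|\le C\varepsilon. \tag{3.10}
$$

*Step 4. Lipschitz near-minimizers.* The function $v_k(x,\cdot)$ may have several wells, so its minimizer need not be continuous in $x$ or in $t_k$. We first deal with $x$.

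Tile $\mathbb R^d$ by a translated grid of cubes of side $\delta$, and let $S$ be the set of points within distance $\delta^3$ of a face. Under a uniformly random translation, each point belongs to $S$ with probability at most $2d\delta^2$. We can therefore fix a translation, depending on $k$, with

$$
\mathbb E[\omega(X_k)^2\mathbf 1_S(X_k)]\le C\delta^2.
$$

For a cube $Q$ with centre $x_Q$, let $\eta_Q$ minimize $v_k(x_Q,\cdot)$ if $|x_Q|\le\delta^{-1}$, and let $\eta_Q=0$ otherwise. Define

$$
\phi_k(x)=\eta_Q\min\big(1,\delta^{-3}\operatorname{dist}(x,\partial Q)\big),\qquad x\in Q .
$$

This function vanishes on the faces and satisfies (3.9).

Consider the excess $r_k(x)=v_k(x,\phi_k(x))-\underline v_k(x)\ge0$. By (3.7), it is at most $C\Lambda\delta$ if $x\notin S$ and $|x|\le1/(2\delta)$, and at most $C\Lambda\omega(x)$ everywhere. Also

$$
\mathbb E[\omega(X_k)^2\mathbf 1_{|X_k|>1/(2\delta)}]\le4\delta^2\,\mathbb E\omega(X_k)^4\le C\delta^2 .
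$$

Together with (3.8), this gives

$$
\|r_k(X_k)\|_2\le C\varepsilon,\qquad V_k(\phi_k)\le\sqrt{J_N(\alpha)}+C\varepsilon. \tag{3.11}
$$

*Step 5. Thin slabs.* Let $k_0=\lceil\delta^2/h\rceil$. We claim that, for $k\ge k_0$ and $a\in\mathbb R$,

$$
\mathbb E\big[\omega(X_k)^2\mathbf 1_{|e\cdot X_k-a|\le\delta^5}\big]\le C\delta^2. \tag{3.12}
$$

Let $j=k-\lceil\delta^6/h\rceil\ge0$ and $s=t_k-t_j\in[\delta^6,2\delta^6]$. Write

$$
e\cdot X_k=e\cdot X_j+e\cdot\sigma(t_j,X_j)(W_{t_k}-W_{t_j})+R.
$$

Given $\mathcal F_{t_j}$, the middle term is Gaussian with variance at least $c_0^2s$, and $\mathbb E_jR^2\le C\omega(X_j)^2s^2$ by (H1). Distinguishing whether $|R|\le\delta^5$, we bound the conditional probability of the slab by

$$
C\delta^5s^{-1/2}+C\omega(X_j)^2s^2\delta^{-10}\le C\omega(X_j)^2\delta^2 .
$$

The claim follows from $\omega(X_k)^2\le2\omega(X_j)^2+2|X_k-X_j|^2$.

*Step 6. The path.* Call two controls *adjacent* if their distance is at most $C\varepsilon$. By (3.3), it suffices to find a finite chain of adjacent controls from $\alpha$ to $\alpha^*$ on which $\sqrt{J_N}\le\sqrt{J_N(\alpha)}+C\varepsilon$. We use the functions $\phi_k$ of Step 4 for $k\ge k_0$, and let $\phi_{k_0-1}$ denote the constant function $y$. The chain is

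$$
\alpha\to\alpha[k_0,\phi_{k_0-1}]\rightsquigarrow\alpha[k_0,\phi_{k_0}]\to\alpha[k_0+1,\phi_{k_0}]\rightsquigarrow\cdots\rightsquigarrow\alpha[N,\phi_N]\to\alpha^* .
$$

Each straight arrow joins adjacent controls. This follows from (3.4), (3.5) and (3.10), together with the following bounds.

- For the first arrow, $\|Y^\alpha_{k_0}-y\|_2\le C\Lambda\sqrt{t_{k_0}}\le C\varepsilon$.
- The controls $\alpha[k,\phi_k]$ and $\alpha[k+1,\phi_k]$ agree from date $k+1$ on. The state of the first has norm at most $C\Lambda$ at date $k$, so it moves by at most $C\Lambda\sqrt h$ in $L^2$ during the next step. Also $\|\phi_k(X_{k+1})-\phi_k(X_k)\|_2\le C\varepsilon$.
- For the last arrow, $r_N=|\phi_N-g|$, and (3.11) applies.

These adjacencies, with (3.3), (3.10) and (3.11), imply

$$
V_k(\phi_{k-1})\le\sqrt{J_N(\alpha)}+C\varepsilon,\qquad k_0\le k\le N. \tag{3.13}
$$

No error accumulates in $k$, because (3.11) compares each date directly with $J_N(\alpha)$.

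For a wavy arrow, we replace $\phi_{k-1}$ by $\phi_k$ behind a moving hyperplane. For $a\in\mathbb R$, set

$$
\psi_a=\chi_a\phi_k+(1-\chi_a)\phi_{k-1},\qquad\chi_a(x)=\min\big(1,\delta^{-5}(a-e\cdot x)^+\big).
$$

These functions satisfy (3.9) uniformly in $a$. Outside the slab $|e\cdot x-a|\le\delta^5$, the value $\psi_a(x)$ is either $\phi_{k-1}(x)$ or $\phi_k(x)$. In both cases,

$$
v_k(x,\psi_a(x))\le v_k(x,\phi_{k-1}(x))+r_k(x).
$$

Inside the slab, $v_k(x,\psi_a(x))\le C\Lambda\omega(x)$. Hence (3.10)–(3.13) give

$$
\sqrt{J_N(\alpha[k,\psi_a])}\le\sqrt{J_N(\alpha)}+C\varepsilon\qquad\text{for all }a .
$$

The map $a\mapsto\psi_a(X_k)$ is continuous in $L^2$, with limits $\phi_{k-1}(X_k)$ at $-\infty$ and $\phi_k(X_k)$ at $+\infty$. Choose finitely many $a\in[-\infty,+\infty]$, including both endpoints, whose successive images are within $\varepsilon$ of each other. By (3.4) and (3.10), the corresponding controls are adjacent. This completes the chain.

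The bounds on the feedbacks follow from (3.6), since $M\le C\Lambda h^{-3/7}$ at every vertex. □

### 3.2 Extension to continuous time and to networks

For $y\in\mathbb R$ and $\zeta\in L^2(dt\,\mathbb P(\mathcal X_t\in dx);\mathbb R^d)$, define

$$
dY_t=-f(t,\mathcal X_t,Y_t,\zeta(t,\mathcal X_t))dt+\zeta(t,\mathcal X_t)\cdot dW_t,\qquad Y_0=y,
$$

and $J(y,\zeta)=\mathbb E|Y_T-g(\mathcal X_T)|^2$.

**Corollary 3.1** *(No spurious valley)* Under (H1)–(H2), the set $\{J<\ell\}$ is path-connected for every $\ell>0$.

**Proof.** Itô's formula gives (3.3) and (3.4) in continuous time, so the set is open. By density, it suffices to start from a bounded Lipschitz $\zeta$ with $J(y,\zeta)<\ell$.

Take an auxiliary grid with $N$ steps and replace $X_k$ by $\mathcal X_{t_k}$. On $[0,t_k]$, define $\alpha[k,\phi]$ by the solution of the BSDE with terminal value $\phi(\mathcal X_{t_k})$. Its $Z$-component is a Borel function of $(t,\mathcal X_t)$ by [EPQ97, Theorem 4.1], and the left side of (3.5) is now zero. Steps 3–6 apply unchanged, and the path ends at the exact solution of the original BSDE. For $N$ large it stays in $\{J<\ell\}$. □

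Next, let $\varrho$ be a bounded, Lipschitz, non-constant activation, and take

$$
\zeta_i(x)=c_{i0}+\sum_{j=1}^mc_{ij}\varrho(a_{ij}\cdot x+b_{ij}),\qquad c_{ij}\in\mathbb R^d .
$$

Let $\theta$ collect $y$ and all the weights. Constants may now also depend on $\varrho$.

**Corollary 3.2** *(Wide networks)* Assume (H1)–(H2), $N\ge N_0$ and $\gamma\ge1$. There is $m_0=m_0(N,\gamma)$ such that the following holds for $m\ge m_0$. From every $\theta$ with $|y|\le\gamma$, $|a_{ij}|\le\gamma$ and $\sum_j|c_{ij}|\le\gamma$, there is a continuous path in the unconstrained parameter space along which

$$
\sqrt{J_N}\le\sqrt{J_N(\theta)}+C\gamma^2N^{-1/14},
$$

and which ends at a point with $J_N\le C/N$.

**Proof.** We combine Theorem 3.1, for $\Lambda=C\gamma^2$, with the device of freeing neurons from [FB17, VBB19].

The set $\{\zeta:[\zeta]\le C\Lambda N\}$ is totally bounded in $L^2$ of the law of $X_i$. Networks are dense in $L^2$ of any finite measure [Hor91]. Thus there are $n=n(N,\gamma)$ fixed neurons whose span approximates every member of this set within $\sqrt h$, at every date.

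At each date, sample $\lfloor m/2\rfloor$ of the initial neurons independently, with probabilities proportional to $|c_{ij}|$, and reweight them without bias (Maurey's argument, see [Bar93]). The expected squared $L^2$ error is at most $\gamma^2\|\varrho\|_\infty^2/\lfloor m/2\rfloor$. For $m$ large, some subnetwork using at most half of the neurons is therefore within $\sqrt h$ of $\zeta_i$.

Move the output weights linearly to this subnetwork. If $m\ge2n$, we can then move $n$ idle neurons to the fixed family without changing the output. Finally, move the output weights linearly through the approximants of the successive vertices in Theorem 3.1, with $y$ following the polygon. Every control visited is within $C\sqrt h$ of the polygon, and (3.3) concludes. □

**Remark 3.2** The exponent $1/14$ has not been optimized. It does not depend on $d$, whereas $m_0$ does. □

## 4 PDEs with superlinear driver

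From now on $\mu$ and $\sigma$ are constant, so that $X_i=\mathcal X_{t_i}$, and constants depend on the data of the equation under study. Fix $\beta\in(0,\frac12)$. Let $\mathcal A_N^\beta$ be the set of controls with $y$ arbitrary and $\sup_{i,x}|\zeta_i(x)|\le N^\beta$. It contains the tanh networks of any depth and width whose output layer has $\ell^1$ norm at most $N^\beta$.

Call a date $i$ *active* if $\mathbb P(|\zeta_i(X_i)|>1/N)>1/N$. At an inactive date, $\mathbb E|\zeta_i(X_i)|^2\le2N^{2\beta-1}$. Hence a control in $\mathcal A_N^\beta$ with at most $C\log N$ active dates satisfies

$$
h\sum_{i<N}\mathbb E|\zeta_i(X_i)|^2\le CN^{2\beta-1}\log N. \tag{4.1}
$$

We shall see that a moderate loss forces (4.1). The mechanism is the doubly exponential growth of Euler schemes on rare events, due to Hutzenthaler, Jentzen and Kloeden [HJK11]. Here the optimizer chooses the noise coefficient, so the estimate must hold for all feedbacks, including those designed to stop the explosion.

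### 4.1 The one-dimensional test equation

Take $d=1$, $\sigma=1$ and

$$
f(t,x,y,z)=q(t,x)+\tfrac12(yz)^2, \tag{4.2}
$$

where $q$ and $g$ are bounded and Lipschitz, and $g$ is not constant. Set

$$
\Xi=g(\mathcal X_T)+\int_0^Tq(t,\mathcal X_t)dt,\qquad\bar y=\mathbb E\,\Xi,\qquad\bar J=\operatorname{Var}\Xi,\qquad J^0(y)=(y-\bar y)^2+\bar J.
$$

We have $\bar J>0$. Indeed, $\Xi$ is a continuous functional of the path, Wiener measure has full support, and a modification of the path near $T$ changes $\Xi$.

**Theorem 4.1** *(Diverging barrier)* Let $0<\kappa<\frac12-\beta$. There is a sequence $\eta_N\to0$ such that, for $N$ large:

1. For every $(y,\zeta)\in\mathcal A_N^\beta$ with $|y|\le N^\kappa$,
$$
J_N(y,\zeta)\ge(1-\eta_N)J^0(y),\qquad J_N(y,0)\le(1+\eta_N)J^0(y).
$$
2. The infimum of $J_N$ over $\mathcal A_N^\beta$ is at most $C/N$, but every control in $\mathcal A_N^\beta$ with $J_N<\bar J/2$ has $y>N^\kappa$.
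3. On every continuous path in $\mathcal A_N^\beta$ from a control with $|y|\le N^\kappa$ to one with $J_N<\bar J/2$, the loss reaches at least $N^{2\kappa}/2$.

**Remark 4.1** The example of [HPW20, Section 5.1.1] has $\mu=0.2$, $T=2$, $x_0=1$ and solution $u(t,x)=e^{(T-t)/2}\cos x$. This solution corresponds to

$$
q(t,x)=(\cos x+\mu\sin x)e^{(T-t)/2}-\tfrac12\big(e^{T-t}\sin x\cos x\big)^2 .
$$

(The source term printed there differs in the coefficient of $\cos x$. The theorem covers both.) By Itô's formula,

$$
\bar y=u(0,x_0)-\frac1{16}\int_0^Te^{2(T-t)}\big(1-e^{-8t}\cos(4x_0+4\mu t)\big)dt\approx-0.407,
$$

whereas $u(0,x_0)\approx1.469$. Consider any compact family of networks that is bounded by $N^\beta$ and contains the zero feedback. By item 1, minimizing over this family and over $|y|\le N^\kappa$ produces local minimizers with $y\to\bar y$, whatever the architecture.

Now clip $y$ and $z$ in (4.2) at level $e^{T/2}$. The solution $u$ is unchanged, and (H1)–(H2) hold. For $\beta>3/7$, Theorem 3.1 then gives a path from $(\bar y,0)$ to a loss $O(1/N)$, with vanishing barrier, *within the same class* $\mathcal A_N^\beta$. □

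**Remark 4.2** The theorem holds for every $T>0$, and its proof uses events far too rare to appear in a mini-batch. It therefore does not explain why the experiments of [HPW20] succeed at $T=1$ and fail at $T=2$. It does show that, on fine grids, a run returning the correct value cannot be close to minimizing the exact loss. □

**Proof of Theorem 4.1.** Write $\zeta_j$ for $\zeta_j(X_j)$, $q_j$ for $q(t_j,X_j)$, and $M_j=\sum_{l<j}\zeta_l\Delta W_l$. Throughout, $N$ is large.

*Step 1. Active dates are expensive.* We show that if $|y|\le N$ and there are $n\ge3$ active dates, then

$$
J_N\ge\exp(2^{n-1}-N^{17}). \tag{4.3}
$$

For an active date $j$, let $G_j=\{x:|x|\le N,\ |\zeta_j(x)|>1/N\}$. Then $\mathbb P(X_j\in G_j)\ge1/(2N)$. If $j\ge1$, the density of $X_j$ is at most $(2\pi h)^{-1/2}$, so $G_j$ has Lebesgue measure at least $N^{-2}$. For all other $j\le N$, let $G_j=[-1,1]$.

Let $i$ be the first active date, and consider the event on which:

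- (a) $X_i\in G_i$ and $Y_i\le N^2$;
- (b) $-\operatorname{sign}(\zeta_i)\Delta W_i\in[N^7,N^7+1]$;
- (c) $X_j\in G_j$ for $i+2\le j\le N$.

Since $Y_i\le y+T\|q\|_\infty+M_i$ and $\mathbb EM_i^2\le TN$, condition (a) has probability at least $1/(4N)$. Given the past, each later condition asks one increment $\Delta W_j$ to lie in a subset of $[-2N^7,2N^7]$ of measure at least $N^{-2}$. This has conditional probability at least $\exp(-CN^{15})$. The whole event thus has probability at least $\exp(-N^{17})$.

On this event, $Y_{i+1}\le-N^6+CN^2$. At a later date, whatever the value of the feedback,

$$
\zeta_j\Delta W_j\le\frac h4Y_j^2\zeta_j^2+\frac{|\Delta W_j|^2}{hY_j^2}.
$$

Consequently, there is a constant $C_1$ such that, whenever $Y_j\le-N^6/2$,

$$
Y_{j+1}\le Y_j-\tfrac h4Y_j^2\zeta_j^2+C_1N^3 .
$$

Set $R_j=-Y_j-C_1(N-j)N^3$. Then $R_{i+1}\ge N^6/2$, and by induction

$$
R_{j+1}\ge R_j+\tfrac h4R_j^2\zeta_j^2,\qquad i<j<N .
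$$

At least $n-2$ active dates satisfy $j\ge i+2$. At each of them $|\zeta_j|>1/N$, so $N^{-4}R_{j+1}\ge(N^{-4}R_j)^2$. It follows that $-Y_N\ge N^4\exp(2^{n-2})$. Since $g$ is bounded, (4.3) follows.

*Step 2. Proof of item 1.* Let $\Xi_N=g(X_N)+h\sum_{j<N}q_j$. These variables are uniformly bounded and converge to $\Xi$ in $L^2$. Since $J_N(y,0)=\|y-\Xi_N\|_2^2$ and $J^0\ge\bar J>0$, the ratio $J_N(y,0)/J^0(y)$ tends to $1$ uniformly in $y$.

For the lower bound we may assume $J_N(y,\zeta)\le e^N$. By (4.3), there are then at most $C\log N$ active dates, and (4.1) holds. Fix $\eta\in(0,1)$ and let

$$
B=\Big\{\max_j|M_j|\le\eta,\quad 2N^{2\kappa}h\sum_j\zeta_j^2\le\eta\Big\}.
$$

The inequalities of Doob and Markov give $\mathbb P(B^c)\le C\eta^{-2}N^{2\beta+2\kappa-1}\log N\to0$. We have

$$
Y_j=y-h\sum_{l<j}q_l+M_j-\frac h2\sum_{l<j}Y_l^2\zeta_l^2 .
$$

On $B$, induction gives $|Y_j|\le2N^\kappa$ for all $j$, and then $|Y_N-g(X_N)-(y-\Xi_N)|\le2\eta$. Also $|y-\Xi_N|\le C\sqrt{J^0(y)}$ everywhere. Therefore

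$$
\sqrt{J_N(y,\zeta)}\ge\|y-\Xi_N\|_2-C\sqrt{J^0(y)\,\mathbb P(B^c)}-2\eta .
$$

This is uniform in the control. Divide by $\sqrt{J^0(y)}$, let $N\to\infty$, and then let $\eta\to0$.

*Step 3. Proof of items 2 and 3.* Fix $N$, and for large $A$ take

$$
y=A,\qquad\zeta_j=0\ \ (j<N-2),\qquad\zeta_{N-2}=\frac1{\sqrt{hA}},\qquad\zeta_{N-1}(x)=\frac2{\sqrt{hA}}\Big(1-\frac{g(x)}A\Big).
$$

This control belongs to $\mathcal A_N^\beta$. Below, $o(1)$ refers to convergence in every $L^p$, $p<\infty$, as $A\to\infty$.

We have $Y_{N-2}=A+r$ with $|r|\le T\|q\|_\infty$. Hence

$$
Y_{N-1}=A+r-\frac{(A+r)^2}{2A}-hq_{N-2}+o(1)=\frac A2+r',\qquad r'=-hq_{N-2}+o(1).
$$

Next, $\frac h2Y_{N-1}^2\zeta_{N-1}^2=\frac A2+2r'-g(X_{N-1})+o(1)$. Thus

$$
Y_N=g(X_{N-1})+h(q_{N-2}-q_{N-1})+o(1),
$$

and the limit of the loss as $A\to\infty$ is at most $Ch$.

If $J_N<\bar J/2$, item 1 forces $|y|>N^\kappa$. The case $y<-N^\kappa$ is excluded by $\mathbb E[Y_N-g(X_N)]\le y+C$. This proves item 2. A path as in item 3 must therefore meet $y=N^\kappa$, where item 1 gives the stated bound. □

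### 4.2 The Allen–Cahn equation

Let $d\ge1$ and $f(y)=y-y^3$, one of the nonlinearities tested in [EHJ17, HJE18]. Let $g:\mathbb R^d\to[0,1]$ be Lipschitz, with $g(\mathcal X_T)$ not almost surely constant. Set $\bar g=\mathbb Eg(\mathcal X_T)\in(0,1)$. By comparison, the bounded solution $u$ takes values in $[0,1]$.

**Theorem 4.2** *(Wrong limit of the global minimizers)* Suppose that $\alpha_N=(y_N,\zeta^N)\in\mathcal A_N^\beta$ satisfies $J_N(\alpha_N)\le\inf_yJ_N(y,0)+o(1)$. Then $J_N(\alpha_N)\to\operatorname{Var}g(\mathcal X_T)$ and

$$
y_N\longrightarrow\hat y:=\frac{\bar g\,e^T}{\sqrt{1+\bar g^2(e^{2T}-1)}}>u(0,x_0).
$$

The hypothesis holds for global minimizers over any network class that is bounded by $N^\beta$ and contains the zero feedback.

**Proof.** Let $\Phi$ be the time-$T$ flow of $\dot w=w^3-w$. It is an increasing bijection of $[-1,1]$ with $\Phi(\hat y)=\bar g$. Hence $J_N(\hat y,0)\to\operatorname{Var}g(\mathcal X_T)$, and $\limsup J_N(\alpha_N)\le\operatorname{Var}g(\mathcal X_T)$.

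The recursion reads

$$
Y_{j+1}=(1-h)Y_j+hY_j^3+\zeta_j(X_j)\cdot\Delta W_j .
$$

Let $i$ be an active date. With probability at least $N^{-1}\exp(-CN^5)$, the noise at date $i$ makes $|Y_{i+1}|\ge N$. With conditional probability at least $2^{-N}$, each later noise term is zero or has the sign of the current state. On this event $\sqrt h|Y_{j+1}|\ge(\sqrt h|Y_j|)^3$ for $j>i$, so that

$$
J_N(\alpha_N)\ge\exp(3^{N-i-1}-N^6).
$$

Only the last $C\log N$ dates can therefore be active. By (4.1) and Doob's inequality, the accumulated noise tends to zero in probability, uniformly in time.

Let $y'_N$ be the projection of $y_N$ onto $[-1,1]$, and pass to a subsequence along which $y'_N\to y'$. By Gronwall's lemma, applied until the state leaves $[-2,2]$, the terminal state started from $y'_N$ tends to $\Phi(y')$ in probability. The recursion is increasing in its initial value, $\Phi(\pm1)=\pm1$, and $0\le g\le1$. Thus, whether or not $y_N=y'_N$,

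$$
|Y_N^{\alpha_N}-g(\mathcal X_T)|\ge|\Phi(y')-g(\mathcal X_T)|-o_{\mathbb P}(1).
$$

Fatou's lemma gives $\liminf J_N(\alpha_N)\ge\operatorname{Var}g(\mathcal X_T)+(\Phi(y')-\bar g)^2$. Hence $y'=\hat y\in(0,1)$, which proves both limits.

Finally, let $p(t)=\mathbb Eu(t,\mathcal X_t)$. Then $p(T)=\bar g$ and, by Jensen's inequality,

$$
-p'(t)=p(t)-\mathbb E[u(t,\mathcal X_t)^3]\le p(t)-p(t)^3,
$$

with strict inequality near $T$. Comparison of ordinary differential equations gives $p(0)<\hat y$. □

### 4.3 Local minimizers of DBDP1 and DBDP2

In (2.2), the driver is evaluated only at network outputs, so a bound on the networks makes it effectively Lipschitz. In (2.1), no such bound controls $Y$.

**Theorem 4.3** *(Consistency of local minimizers)* Suppose that $f$ is Lipschitz in $(y,z)$ on bounded sets, uniformly in $(t,x)$, and that (1.1) has a smooth solution $u$ which is bounded together with all its derivatives. For each $i$, let $\mathcal C_i$ be a convex set of pairs $(U,Z)$, bounded by a fixed constant $\gamma$ and containing $(u,\sigma^\top D_xu)(t_i,\cdot)$. Let $U_N=g$, and let $(U_i,Z_i)$ be any local minimizer of $L_i$ on $\mathcal C_i$. Then, for $N$ large,

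$$
\max_i\mathbb E|U_i(X_i)-u(t_i,X_i)|^2+h\sum_{i<N}\mathbb E|Z_i(X_i)-\sigma^\top D_xu(t_i,X_i)|^2\le C_\gamma/N .
$$

The constraint $Z=\sigma^\top D_xU$ is linear, so both schemes are covered. The theorem applies to the equation of Remark 4.1, and to that of Section 4.2 when $g$ is smooth with bounded derivatives.

**Proof.** Let $u_i^*=u(t_i,X_i)$ and $z_i^*=\sigma^\top D_xu(t_i,X_i)$. With $K\ge1$ a Lipschitz constant of $f$ on $\{|y|,|z|\le\gamma\}$, set

$$
e_i=U_i(X_i)-u_i^*,\quad\bar e_i=Z_i(X_i)-z_i^*,\quad S=e_i+\bar e_i\cdot\Delta W_i,\quad D=K(|e_i|+|\bar e_i|).
$$

Let $\Pi$ be the orthogonal projection onto the variables $a+b\cdot\Delta W_i$ with $a,b$ measurable for $\mathcal F_{t_i}$. Consider the defect $\rho=u^*_{i+1}-F_i(u_i^*,z_i^*)$. Equation (1.1) gives $\mathbb E_i\rho=O(h^2)$, and Gaussian integration by parts gives $h^{-1}\mathbb E_i[\rho\Delta W_i]=O(h)$. Hence $\|\Pi\rho\|_2\le Ch^{3/2}$.

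The residual in (2.2) at $(U_i,Z_i)$ is

$$
r=e_{i+1}+\rho-S+h\Delta f,
$$

where $\Delta f$ is $\mathcal F_{t_i}$-measurable and $|\Delta f|\le D$. Moving a fraction $s$ of the way towards the exact pair changes $r$ by $sS+h\xi_s$, with $\xi_s$ measurable for $\mathcal F_{t_i}$ and $|\xi_s|\le sD$. Letting $s\downarrow0$, local minimality gives

$$
\mathbb E[S\,\Pi r]\ge-h\|\Pi r\|_2\|D\|_2.
$$

It follows that $\|\Pi r+S\|_2^2\ge\|S\|_2^2-h^2\|D\|_2^2$. Since $\Pi r+S=\Pi e_{i+1}+\Pi\rho+h\Delta f$, we obtain

$$
\|e_i\|_2^2+h\|\bar e_i\|_2^2\le\big(\|e_{i+1}\|_2+Ch^{3/2}+h\|D\|_2\big)^2+h^2\|D\|_2^2 .
$$

Young's inequality with weight $16K^2h$ yields, for $h$ small,

$$
(1-\tfrac h2)\|e_i\|_2^2+\tfrac h2\|\bar e_i\|_2^2\le(1+16K^2h)\|e_{i+1}\|_2^2+Ch^2 .
$$

Since $e_N=0$, the discrete Gronwall lemma and summation over $i$ give the result. □
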